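# How Much Can Randomization Improve Greedy Model Search?

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging randomized forward selection paths can lower prediction error relative to forward selection with the same number of steps. We ask how much of this advantage remains when forward selection is stopped at its best step. Assuming an orthogonal design and Gaussian noise, we bound the ratio of the two tuned risks over all signals. The ratio never exceeds two, and two is attained with one candidate feature per step. When the number of candidates $m$ diverges and $m/p\to\gamma$, we show that the largest ratio converges, and we identify its limit. For $\gamma\le2/3$ the limit is $(2-\gamma)/(2-2\gamma+\gamma^2)$, and its maximum over all $\gamma$ is $(1+\sqrt2)/2$. In particular, the two standard choices for random forests behave differently. The largest asymptotic reduction in risk is $2/15$ for $m=p/3$ and zero for $m=\sqrt p$.

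## 1 Introduction

A random forest (Breiman, 2001) restricts each greedy split to $m$ features drawn at random from the $p$ available, with $m=p/3$ and $m=\sqrt p$ as the customary choices. To study this device away from trees, Mentch and Zhou (2020) applied it to forward selection (FS) and argued that it acts as a regularizer. Ma and Sun (2026) have since studied its effect on stability.

Chen, Klusowski, Tan, and Yu (2025) gave an exact description of the resulting ensemble, denoted EFS($k,m$) after $k$ steps. Under orthogonality, it multiplies the ranked ordinary least squares (OLS) coefficients by deterministic weights with an approximately logistic profile. They proved that, under conditions on the signal, some $m<p$ gives EFS($k,m$) smaller prediction error than FS($k$). This comparison holds $k$ fixed. However, FS has a regularization parameter of its own, namely $k$, which leaves open *how much randomization can achieve that early stopping cannot*.

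Related questions have been studied in two settings. The first is model averaging over a fixed nested list of least squares models (Peng and Yang, 2022; Xu and Zhang, 2022). There, Cui and Yang (2026, Proposition 2) show that averaging can at most halve the risk of the best model, and that this constant is sharp. The second compares shrinkage with hard truncation. Principal component regression is within a constant factor of ridge regression (Dhillon et al., 2013) and of all monotone spectral filters (Kim et al., 2026), and Johnson et al. (2015) bound the risk of hard thresholding by a multiple of that of the lasso. These results do not cover a path whose order is learned from the response, and they do not involve the subsampling size.

We therefore study $G(m,p)$, the largest ratio, over all signals, of the risk of optimally stopped FS to that of optimally stopped EFS. For orthogonal features and Gaussian noise, we prove the following.

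- $G(m,p)\le2$ for all $m$ and $p$, with equality when $m=1$ and $p$ is even.
- If $m\to\infty$ and $m/p\to\gamma$, then $G(m,p)$ converges to a limit $\Gamma(\gamma)$, which exceeds one exactly when $0<\gamma<1$.
- $\Gamma(\gamma)=(2-\gamma)/(2-2\gamma+\gamma^2)$ for $\gamma\le2/3$. The global maximum of $\Gamma$ is $(1+\sqrt2)/2$, attained only at $\gamma=2-\sqrt2$.

No sparsity or signal strength condition is imposed, and the number of steps is unrestricted.

The factor of two comes from an identity that compares the ensemble with one FS path stopped at a random time. For large $m$, we show that a gain requires a sharp boundary between strong and weak coefficients. Both risks are then governed by the number of strong coefficients that cross the boundary, which is a sum of independent Bernoulli variables. The recurrences and logistic bounds of Chen et al. (2025) let us solve the resulting extremal problem.

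## 2 Preliminaries

### 2.1 Setup and notation

Let $\mathbf y=\mathbf f+\boldsymbol\varepsilon\in\mathbb R^n$, where $\mathbf f$ and the design $\mathbf X\in\mathbb R^{n\times p}$ are fixed. The following assumption is in force throughout.

**Assumption 2.1** (Orthogonality and Gaussian noise). *We have $\mathbf X^\top\mathbf X/n=\mathbf I_p$ and $\boldsymbol\varepsilon\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_n)$ with $\sigma>0$.*

The standardized OLS coefficients are $X_i=\sqrt n\,\hat\beta_i/\sigma=\mu_i+Z_i$, where the $Z_i$ are independent standard normal variables. Let $\pi$ sort them by decreasing magnitude. Write $x_j=|X_{\pi(j)}|$, and let $a_j$ and $z_j$ denote $\mu_{\pi(j)}$ and $Z_{\pi(j)}$ multiplied by the sign of $X_{\pi(j)}$. Thus $x_j=a_j+z_j$. We use $\varphi$ and $\Phi$ for the density and distribution function of a standard normal variable $Z$.

### 2.2 Algorithms

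**Forward selection.** Under Assumption 2.1, FS($l$) keeps the $l$ OLS coefficients of largest magnitude and sets the others to zero.

**Ensemble forward selection.** At each of $k$ steps, a base learner draws $m$ unselected features uniformly without replacement, or all of them if fewer remain, and adds the best one. EFS($k,m$) is the expectation of this fit over the draws. It multiplies the coefficient of rank $j$ by the probability $w_j=w_j^{k,m,p}$ that this rank is selected. These weights are deterministic, nonincreasing in $j$, and sum to $k$ (Chen et al., 2025, Section 3). We set $w_j=0$ for $j>p$.

### 2.3 The gain from randomization

For any weights $1\ge w_1\ge\dots\ge w_p\ge0$, define the risk
$$R(w)=\sum_{j=1}^p\mathbb E(w_jx_j-a_j)^2 .$$
Write $R_{k,m}$ for the risk of EFS($k,m$), $R_l$ for that of FS($l$), and $R_*=\min_{0\le l\le p}R_l$. Our object of study is
$$G(m,p)=\sup_{\mu\in\mathbb R^p\setminus\{0\}}\ \frac{R_*}{\min_{0\le k\le p}R_{k,m}} .$$
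Fixed design prediction error equals $\sigma^2R(w)/n$ plus a nonnegative term common to all these estimators, so upper bounds on $G$ also hold for prediction error. They hold for finite ensembles as well, whose risks are at least $R_{k,m}$ by the Jensen inequality.

## 3 Properties of the weights

### 3.1 Finite weights

The next lemma shows that the weights pass from large to small over about $p/m$ ranks. Part (a) is a variant of a bound in the proof of Theorem 4.1 of Chen et al. (2025).

**Lemma 3.1** (Width of the transition). *Put $b=p/m$. The EFS($k,m$) weights satisfy*

*(a) $\sum_{j\le k}(1-w_j)=\sum_{j>k}w_j\le b-1$,*

*(b) $w_j-w_{j+1}\le m/(p-j-k)$ whenever $j+k<p$.*

### 3.2 Limiting weights

Fix $\gamma\in(0,1)$ and put $q=1-\gamma=e^{-\alpha}$. Let $u_j=u_j^k$ be the limit of $w_j^{k,m,p}$ as $m,p\to\infty$ with $m/p\to\gamma$. We use the following results of Chen et al. (2025, Theorem 3.1 and the supplementary proofs for the asymptotic weights). The limits exist, are nonincreasing in $j$, and sum to $k$. For $j,k\ge1$,
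$$u_j^k=q^{j-k}(1-q^k)(1-u_j^{k-1}),\qquad u_{j+1}^k=1-q^k-(q^{k-j}-q^k)u_j^k .$$
Moreover, $u_1=1-q^k$, and
$$\operatorname{logit}u_1-j\alpha\le\operatorname{logit}u_j\le\operatorname{logit}u_1-(j-1)\alpha. \tag{1}$$
For $m/p$ near $\gamma$ and every $k\le p$,
$$\sup_j|w_j^{k,m,p}-u_j^k|\le C_\gamma\big(k/p+|m/p-\gamma|\big). \tag{2}$$

The first recurrence and monotonicity in rank give
$$u_{j+1}\ge qu_j,\qquad\text{and hence}\qquad\sum_{i\ge j}u_i^2\ge\frac{u_j^2}{1-q^2}. \tag{3}$$
The second recurrence gives
$$u_{j+1}\ge(1-q^k)(1-u_j)\ \text{ for } j\le k,\qquad u_{j+1}\le1-u_j\ \text{ for } j\ge k. \tag{4}$$

## 4 Main results

### 4.1 A universal bound

Our first result covers every nonincreasing reweighting of the ranked coefficients. Put $g(v)=2v^2$ for $v\le1/2$ and $g(v)=1-2(1-v)^2$ for $v\ge1/2$.

**Theorem 4.1** (Factor of two). *Let $1\ge w_1\ge\dots\ge w_p\ge0$, and let $K\in\{0,\dots,p\}$ be independent of the data with $\mathbb P(K\ge j)=g(w_j)$. For every signal,*
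$$R_*\le\mathbb E[R_K]\le2R(w).$$
*Consequently $G(m,p)\le2$. Moreover, $G(1,p)=2$ for every even $p$.*

The extremal ensemble has $m=1$ and performs no search. Once $m$ is large, a gain is possible only when the risk is already small.

**Proposition 4.1** (Additive bound). *For every signal, all $k,m,p$, and $0<\epsilon\le1/2$,*
$$(1-\epsilon)^2R_*\le R_{k,m}+\frac pm\Big(\frac{4\log m}{\epsilon}+2\Big).$$

### 4.2 Many candidate features

Let $N$ be the number of successes in $s$ independent trials with arbitrary success probabilities, and let $M=s-N$. For a weight sequence $w$ and an integer $r\ge0$, put
$$D_w(r)=\sum_{j\ge1}\big(w_j-\mathbf 1(j\le r)\big)^2 .$$
Define $\Gamma(0)=\Gamma(1)=1$ and, for $0<\gamma<1$,
$$\Gamma(\gamma)=\sup\ \frac{\mathbb EM+\min_l\mathbb E|N-l|}{\mathbb EM+\mathbb ED_{u^k}(N)}, \tag{5}$$
where the supremum is over $k\ge1$, $s\ge0$, and the success probabilities.

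**Theorem 4.2** (Limiting gain). *Along any integer sequence with $m\le p$, $m\to\infty$, and $m/p\to\gamma\in[0,1]$, we have $G(m,p)\to\Gamma(\gamma)$.*

To interpret (5), think of $N$ as the number of strong coefficients that outrank the noise. Both methods pay for the $M$ that do not. FS must also guess $N$ by a single integer $l$, whereas EFS spreads its guess over several ranks.

**Theorem 4.3** (Value of the limit). *For $0\le\gamma\le2/3$,*
$$\Gamma(\gamma)=\frac{2-\gamma}{2-2\gamma+\gamma^2}. \tag{6}$$
*For $2/3<\gamma<1$, the value $\Gamma(\gamma)$ lies between the right side of (6) and $6/5$.*

The right side of (6) is maximized at $\gamma=2-\sqrt2$, where it equals $(1+\sqrt2)/2>6/5$. Passing to subsequences on which $m/p$ converges gives the following.

**Corollary 4.1** (Largest gain with many candidates).
$$\lim_{m\to\infty}\ \sup_{p\ge m}G(m,p)=\frac{1+\sqrt2}2 .$$

The table lists the limits for several candidate sizes as $p\to\infty$.

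| Candidate size | Limit of $G(m,p)$ | Largest reduction in risk |
|---|---|---|
| $m=1$, with $p$ even | $2$ | $50\%$ |
| $m\sim\sqrt p$ | $1$ | $0$ |
| $m\sim p/3$ | $15/13$ | $13.3\%$ |
| $m\sim(2-\sqrt2)p$ | $(1+\sqrt2)/2$ | $17.2\%$ |
| $m\sim2p/3$ | $6/5$ | $16.7\%$ |
| $m\sim p$ | $1$ | $0$ |

**Example 4.1** (One borderline feature). Let $\mu_1=t=\sqrt{2\log p}$, with all other means zero. The first feature has the top rank with probability tending to $1/2$. Both FS(0) and FS(1) have risk $(1+o(1))t^2$, and later stopping is worse. EFS($1,m$) has limiting weights $\gamma q^{j-1}$ and risk
$$(1+o(1))\,t^2\Big(1-\gamma+\frac{\gamma}{2-\gamma}\Big).$$
The ratio tends to the right side of (6). Thus, for $\gamma\le2/3$, no signal and no number of steps is asymptotically more favorable to randomization than one borderline feature and one step.

*Remark.* Formula (6) does not hold for all $\gamma$. Near $\gamma=1$, one certain feature together with two borderline features gives a larger ratio, as shown at the end of Section S.4.

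## 5 Further comparisons

**Comparison at a common number of steps.** Our bounds are consistent with the strict improvement in Corollary 4.1 of Chen et al. (2025). Under pure noise, for example, their ensemble beats FS($k$), while FS(0) has zero risk. For their weak signals, the candidate size they construct satisfies $m/p\to2/3$. Theorems 4.2 and 4.3 show that, over all signals, this subsampling ratio saves at most one sixth of the tuned risk in the limit.

**Comparison with fixed nested models.** When the order of the features is fixed, the risk of a weighted estimator is $\sum_j\{w_j^2+(1-w_j)^2\mu_j^2\}$, and a factor of two follows by rounding the weights. Along the FS path, the risk also contains the terms $-2w_j(1-w_j)\mathbb E[a_jz_j]$, which can have either sign because the ranking depends on the noise. Theorem 4.1 shows that the constant of Cui and Yang (2026) survives this dependence.

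## 6 Discussion

Under an orthogonal Gaussian model, feature subsampling improves on early stopping by at most a factor of two. With many candidates per step the factor drops to about $1.21$, and the remaining benefit comes from uncertainty about how many strong coefficients outrank the noise.

Three questions remain open. We have no closed form for $\Gamma$ on $(2/3,1)$. We have not determined $\sup_pG(m,p)$ for fixed $m\ge2$. Finally, our comparisons use the best deterministic number of steps for each signal, and they do not cover stopping times chosen from the response.

The bounds also rely on orthogonality. With correlated features, randomization can avoid poor greedy choices (Chen et al., 2025, Section 6), and our results place no limit on that mechanism.

---

# Proofs

## S.1 Proof of Lemma 3.1

The two sums in (a) agree because the weights total $k$. After $r$ steps, at least $k-r$ of the first $k$ ranks remain. A rank beyond $k$ is selected next only if the candidate set misses all of them, which has probability at most $(1-m/p)^{k-r}$. Summing over $0\le r<k$ gives at most $b-1$.

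For (b), consider the first step at which rank $j$ or $j+1$ is selected. On paths where only one of the two is a candidate at that step, exchange their labels in this and all later candidate sets. Since the ranks are adjacent, this is a probability preserving involution that exchanges their inclusion indicators. Hence $w_j-w_{j+1}$ is at most the probability that both are candidates at that step, in which case $j$ is selected.

Given the history and the selection of $j$, the other candidates form a uniform subset of the remaining ranks beyond $j$. There are at least $p-j-k$ such ranks, so $j+1$ is a candidate with probability at most $m/(p-j-k)$. ∎

## S.2 Proofs for Section 4.1

The next lemma collects standard Gaussian identities. Similar calculations appear in Tibshirani (2015) and in the concavity proof of Chen et al. (2025).

**Lemma S.1.** *We have $\sum_j\mathbb E[a_jz_j]=0$ and $\mathbb E[x_ja_j]\ge0$ for every $j$. If $v_1\ge\dots\ge v_p\ge0$, then $\sum_jv_j\mathbb E[x_jz_j]\ge\sum_jv_j$.*

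*Proof.* The first claim follows from $\sum_ja_jz_j=\sum_i\mu_iZ_i$. The ranks depend only on the magnitudes, and given all magnitudes, $\mu_iX_i$ has mean $\mu_i|X_i|\tanh(\mu_i|X_i|)\ge0$. This proves the second claim.

For the third, it suffices to take $v_j=\mathbf 1(j\le l)$. Coordinate $i$ has rank at most $l$ when $|X_i|>T$, where $T\ge0$ depends only on the other coordinates. Conditional on them, integration by parts gives
$$\mathbb E[X_iZ_i\mathbf 1(|X_i|>T)]=\mathbb P(|X_i|>T)+T\{\varphi(T-\mu_i)+\varphi(T+\mu_i)\}.$$
Dropping the last term, averaging, and summing over $i$ gives at least $l$. ∎

*Proof of Theorem 4.1.* Put $h_j=w_j-1/2$, so that $g(w_j)=1/2+2h_j-2h_j|h_j|$. Since $w_jx_j-a_j=(z_j-a_j)/2+h_jx_j$, expanding the square gives
$$2(w_jx_j-a_j)^2-g(w_j)z_j^2-\{1-g(w_j)\}a_j^2=-a_jz_j+4(h_j)_+^2\,x_jz_j+4(h_j)_-^2\,x_ja_j .$$
Sum over $j$ and take expectations. The left side becomes $2R(w)-\mathbb E[R_K]$. The right side is nonnegative by Lemma S.1, because $(h_j)_+^2$ is nonincreasing.

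For sharpness, let $p$ be even and $\mu_i=1$ for all $i$. Every weight of EFS($p/2,1$) is $1/2$, so its risk is $p/2$. With $T$ as above, the conditional contribution of coordinate $i$ to $R_l$ is
$$\mathbb E[Z_i^2\mathbf 1(|X_i|>T)]+\mathbb P(|X_i|\le T)=1+(T-1)\varphi(T-1)+(T+1)\varphi(T+1).$$
This is at least one, since $(1+T)e^{-2T}\ge1-T$ for $T\ge0$. Thus $R_*=R_0=p$. ∎

To compare general weights with FS($l$), define
$$d_j=|w_j-\mathbf 1(j\le l)|,\qquad y_j=\begin{cases}z_j,&j\le l,\\ a_j,&j>l.\end{cases}$$
Then $R_l=\sum_j\mathbb Ey_j^2$ and $R(w)=\sum_j\mathbb E(y_j-d_jx_j)^2$.

**Lemma S.2** (Rounding). *We have $R_l\ge l$. For nonincreasing weights and $0\le\epsilon<1$,*
$$\sum_j\min\{d_j,\epsilon\}\,\mathbb E[x_jy_j]\le\epsilon R_l. \tag{S.1}$$
*If also $\max_jd_j\le\epsilon$, then $(1-\epsilon)^2R_l\le R(w)$.*

*Proof.* Since $x_jy_j-y_j^2=a_jz_j$, Lemma S.1 gives $R_l=\sum_j\mathbb E[x_jy_j]\ge l$. The sequence $(\epsilon-d_j)_+$ is nonnegative, and it is nonincreasing on $j\le l$. Hence $\sum_j(\epsilon-d_j)_+\mathbb E[x_jy_j]\ge0$, which is (S.1).

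If $\max_jd_j\le\epsilon$, then (S.1) gives $\sum_j\mathbb E[y_j(y_j-d_jx_j)]\ge(1-\epsilon)R_l$. The Cauchy–Schwarz inequality completes the proof. ∎

*Proof of Proposition 4.1.* By Lemma 3.1(a), at most $2b/\epsilon$ weights lie in $(\epsilon,1-\epsilon)$. Raise them to $1-\epsilon$ and call the result $w'$. Lemma S.2 gives $(1-\epsilon)^2R_*\le R(w')$.

At a modified rank, convexity in the weight gives $(w_j'x_j-a_j)^2\le(w_jx_j-a_j)^2+z_j^2$. Therefore
$$R(w')-R(w)\le\frac{2b}\epsilon\,2\log m+p\,\mathbb E(Z^2-2\log m)_+\le\frac{4b\log m}\epsilon+2b,$$
where we used $\mathbb P(Z^2>v)\le e^{-v/2}$. ∎

## S.3 Proof of Theorem 4.2

### Lower bound

If all means are sufficiently large, then $R_*=R_p=R_{p,m}$, so $G(m,p)\ge1$. Now let $0<\gamma<1$. Fix $k,s\ge1$ and success probabilities $\xi_1,\dots,\xi_s$, which by continuity we may take in $(0,1)$. Put $t=\sqrt{2\log p}$ and $\mu_i=t+\Phi^{-1}(\xi_i)$ for $i\le s$, with the other means zero. Let $N=|\{i\le s:X_i>t\}|$.

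For fixed $r\ge s$, the $r$ largest null magnitudes are $t+o_{\mathbb P}(1)$, while each $X_i-t$ with $i\le s$ has a fixed continuous distribution. With probability tending to one, the $N$ successful coordinates therefore occupy the first $N$ ranks, and the other $M$ signal coordinates have rank beyond $r$. Using (2) and $\sum_{j>r}w_j^2\le k^2/r$, we find that the losses of EFS($k,m$) and FS($l$), divided by $t^2$, are
$$M+D_{u^k}(N)+o_{\mathbb P}(1)\qquad\text{and}\qquad M+|N-l|+o_{\mathbb P}(1).$$
Both losses are at most $2\|\mu\|^2+2\max\{k,l\}x_1^2$, which is bounded in $L^2$ after division by $t^2$. The expectations thus converge for each fixed $l$.

For $l\ge3s$, FS($l$) selects the $2s$ largest null coordinates, so its risk is at least $(2s-o(1))t^2>R_0$. Only finitely many $l$ matter, and $R_*/R_{k,m}$ tends to the ratio in (5). Hence $\liminf G(m,p)\ge\Gamma(\gamma)$.

### Upper bound

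Take any sequence of signals $\mu\ne0$ and step counts $k$. Write $R=R_{k,m}$, $b=p/m$, and $L=\log m$. We show that $\limsup R_*/R\le\Gamma(\gamma)$, passing to subsequences as needed. We use $1\le\Gamma(\gamma)<\infty$, which is proved independently in Section S.4.

**Step 1. Preliminary reductions.** In each of the following cases, $\limsup R_*/R\le1$.

- If $\gamma=1$, use Lemma 3.1(a) and Lemma S.2 with $l=k$.
- If $w_1\to0$, use Lemma S.2 with $l=0$.
- If $R/(bL)\to\infty$, use Proposition 4.1.

We may therefore assume that $\gamma<1$, that $w_1\ge c_0$ for a constant $c_0\in(0,1/2]$, and that $R=O(bL)$.

Let $l_0=|\{j:w_j>1/2\}|$. Lemmas 3.1 and S.2 give
$$|l_0-k|\le2b,\qquad l_0\le R_{l_0}\le4R=O(bL). \tag{S.2}$$
Put $J=k+\lceil bL\rceil$. Then $J=O(bL)=o(p)$ and $w_J\le1/L$. We claim that, for a constant $c_1>0$,
$$D_w(r)\ge c_1b\qquad\text{for all }r\ge0. \tag{S.3}$$
If $\gamma=0$, then $b\to\infty$, and by Lemma 3.1(b) consecutive weights up to rank $J$ differ by at most $2/b$. At least $c_0b/4-1$ weights thus lie in $[c_0/2,c_0]$, which proves (S.3). If $\gamma>0$, then $b=O(1)$ and $w_k-u_k\to0$ by (2). The odds of $u_k$ lie in $[\gamma,1/q]$ by (1), which again proves (S.3).

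**Step 2. A boundary between strong and weak coordinates.** The risk $R_{l_0}$ is at least the sum of the $p-l_0$ smallest $\mu_i^2$. By (S.2), only $O(bL)$ means exceed one in magnitude. Put $\omega=L^{1/4}$, $\eta=L^{-1/8}$, and
$$\Lambda(v)=\sum_{i:\,|\mu_i|\le v-\omega}\mathbb P(|X_i|>v).$$
This function is right continuous, has only upward jumps, and tends to zero. Also $\Lambda(\sqrt L)\ge(p/2)\mathbb P(Z>\sqrt L)\ge b$ eventually. Hence $\Lambda(t)=b$ for some $t\ge\sqrt L$.

Call coordinate $i$ *strong* if $|\mu_i|>t-\omega$ and *weak* otherwise. Let $s$ be the number of strong coordinates, $N$ the number of them with $|X_i|>t$, and $M=s-N$. We have
$$s=O(bL),\qquad\sum_{i\text{ weak}}\mu_i^2\le R_{l_0}+l_0t^2=O(bLt^2). \tag{S.4}$$

We use the inequality $\mathbb P(Z>v+v')\le e^{-vv'}\mathbb P(Z>v)$ for $v,v'\ge0$. It shows that the expected number of weak magnitudes above $t+v'$ is at most $be^{-\omega v'}$. If $U$ counts those above $t+\eta$, then
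$$\mathbb EU=o(b),\qquad\sum_{i\text{ weak}}\mathbb E(|X_i|-t)_+^2=o(b). \tag{S.5}$$
The same inequality shows that the expected number of weak magnitudes above $t-\eta$ is at least $b\exp(L^{1/8}-1)$. Let $\mathcal A$ be the event that there are at least $J$ of them. By the Chebyshev inequality, $\mathbb P(\mathcal A^c)=o(L^{-2})$. Consequently,
$$\sum_{j\le J}\mathbb E(t-x_j)_+^2\le J\{\eta^2+t^2\mathbb P(\mathcal A^c)\}=o(bt^2). \tag{S.6}$$

A given weak coordinate has rank at most $J$ with probability at most $\mathbb P(\mathcal A^c)+\mathbb P(|Z|>\omega-\eta)=o(L^{-2})$. Since $z_j-t=(x_j-t)-a_j$, combining this with (S.4)–(S.6) gives
$$\sum_{j\le J}\mathbb E\big[(z_j-t)^2\,\mathbf 1(\pi(j)\text{ weak})\big]=o(bt^2). \tag{S.7}$$

**Step 3. The strong coordinates come first.** Let $M'$ count the strong magnitudes below $t-\eta$, and let $V$ count those in $[t-\eta,t+\eta]$. On $\mathcal A$, FS($l_0$) omits the $M'$ coordinates. The event $\mathcal A$ is independent of $M'$, so
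$$R_{l_0}\ge(t-\omega)^2\,\mathbb P(\mathcal A)\,\mathbb EM',$$
and $\mathbb EM'=O(b)$.

Consider a strong coordinate, with $\mu_i>0$ by symmetry. It is negative with probability $o(L^{-2})$. If $\mu_i>t+L^{1/16}$, it contributes $o(L^{-2})$ to $\mathbb EV$. Otherwise put $v=t-\eta-\mu_i$. The bound $\varphi(v)/\Phi(v)\le1+v_-$ gives
$$\Phi(v+2\eta)-\Phi(v)\le\big(e^{2\eta(2+L^{1/16})}-1\big)\Phi(v)=o(1)\,\Phi(v).$$
Summing over the strong coordinates yields $\mathbb EV\le o(1)\mathbb EM'+o(L^{-2})s=o(b)$.

Let $Q$ be the number of ranks $j\le J$ at which $\mathbf 1(\pi(j)\text{ strong})\ne\mathbf 1(j\le N)$. Let $N'$ count all magnitudes above $t+\eta$. The first $N'$ ranks contain $U$ weak coordinates. On $\mathcal A$, the later ranks up to $J$ contain at most $V$ strong ones. Since $|N'-N|\le U+V$,
$$\mathbb EQ\le2\,\mathbb E[U+V]+J\,\mathbb P(\mathcal A^c)=o(b). \tag{S.8}$$

**Step 4. Choice of the stopping time.** Put $F_l=\mathbb EM+\mathbb E|N-l|$. For $l\le J$, the number of weak coordinates kept by FS($l$) plus the number of strong coordinates it omits is at least $M+|N-l|-2Q$. Each omitted strong coordinate costs at least $(t-\omega)^2$, and (S.7) controls the cost of the kept weak ones. Thus
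$$R_l\ge(1-o(1))\,t^2F_l-o(bt^2),\qquad l\le J. \tag{S.9}$$
Taking $l=l_0$ and using (S.2) gives $F_{l_0}=O(b)$. Hence $\mathbb EM$ and $\mathbb E|N-k|$ are $O(b)$.

Let $l_1$ be an integer median of $N$, and let $s_1=|\{i:|\mu_i|>t+\omega\}|$. From now on, take $l=\max\{l_1,s_1\}$. Then
$$l-l_1\le2\,\mathbb E(s_1-N)_+\le2s\,\mathbb P(|Z|>\omega)=o(b).$$
It follows that $F_l=F_{l_1}+o(b)=O(b)$ and $|l-k|=O(b)$. In particular, $l\le J$ eventually.

Put $H=\mathbb EM+\mathbb ED_w(N)$. We claim that
$$F_l\le\Gamma(\gamma)H+o(b). \tag{S.10}$$
If $\gamma=0$, this holds because $\mathbb E|N-l_1|\le\sqrt{\operatorname{Var}N}\le\sqrt{\mathbb EM}=o(b)$. If $\gamma>0$, Lemma 3.1(a) and the Fatou lemma give $\sum_j|u_j-\mathbf 1(j\le k)|\le2/\gamma$. Therefore
$$|D_w(r)-D_u(r)|\le\sup_j|w_j-u_j|\,\{2|r-k|+O(1)\}.$$
By (2), $\mathbb ED_w(N)-\mathbb ED_u(N)\to0$, and (S.10) follows from (5).

**Step 5. Comparison of the risks.** Fix a small $\epsilon>0$, and use the notation $d_j,y_j$ of Lemma S.2. Put $e_j=(d_j-\epsilon)_+$ and $I=\{j:e_j>0\}$. We have $\sum_jd_j\le Cb$, with $C$ independent of $\epsilon$. Hence $|I|=O(b)$. Also $I\subseteq\{1,\dots,J\}$ eventually, because $w_J\to0$. By (S.1) and $e_j\le d_j$,
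$$R_l-R\le2\epsilon R_l+\sum_{j\in I}\mathbb E\big[y_j^2-(y_j-e_jx_j)^2\big]. \tag{S.11}$$

Call an array $(r_j)_{j\in I}$ *negligible* if $\sum_{j\in I}\mathbb Er_j^2=o(bt^2)$. The following four arrays are negligible.

1. $(t-x_j)_+$, by (S.6).
2. $z_j-t\mathbf 1(j>N)$. By (S.8), we may replace the indicator by $\mathbf 1(\pi(j)\text{ weak})$. The weak ranks are covered by (S.7). The strong ranks contribute at most $|I|\omega^2+s\,\mathbb E(Z^2-\omega^2)_+=o(bt^2)$.
3. $(x_j-t)_+\mathbf 1(j>N)$. Deleting the $N$ largest magnitudes leaves a sum of squared excesses over $t$ no larger than deleting the $N$ strong magnitudes above $t$. Now apply (S.5).
4. $(x_j-t)_+\mathbf 1(j>l)$. Since $l\ge s_1$, the same deletion argument gives
$$\sum_{j>l}(x_j-t-2\omega)_+^2\le\sum_{i\text{ weak}}(|X_i|-t)_+^2+\sum_{i\text{ strong}}(|Z_i|-\omega)_+^2 .$$
The right side has expectation $o(b)$, and $|I|\omega^2=o(bt^2)$.

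Let $\chi_j=|\mathbf 1(j\le N)-\mathbf 1(j\le l)|$. By these four facts and $a_j=x_j-z_j$, both $y_j-t\chi_j$ and $\chi_j(x_j-t)$ are negligible. Treating $\chi_j=1$ and $\chi_j=0$ separately, and using the first fact in the latter case, we obtain
$$|y_j-e_jx_j|\ge t|\chi_j-e_j|-|r_j|$$
for a negligible array $(r_j)$. By the Cauchy–Schwarz inequality, the sum in (S.11) is therefore at most
$$t^2\sum_j\mathbb E[2e_j\chi_j-e_j^2]+o(bt^2).$$
Now $2e_j\chi_j-e_j^2\le2d_j\chi_j-d_j^2+2\epsilon d_j$, and
$$\sum_j\mathbb E[2d_j\chi_j-d_j^2]=\mathbb E|N-l|-\mathbb ED_w(N)=F_l-H.$$
Thus
$$R_l-R\le2\epsilon R_l+t^2\{F_l-H+2C\epsilon b+o(b)\}.$$

Put $\zeta=\{1-(2C+2)\epsilon/c_1\}/\Gamma(\gamma)$, which lies in $(0,1)$ for small $\epsilon$. By (S.3) and (S.10), the expression in braces is eventually at most $(1-\zeta)F_l-\epsilon b$. By (S.9) and $F_l=O(b)$, we have $t^2F_l\le R_l+o(bt^2)$. Hence, eventually,
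$$R\ge(\zeta-2\epsilon)R_l\ge(\zeta-2\epsilon)R_*.$$
Letting $\epsilon\downarrow0$ completes the proof. ∎

## S.4 Proof of Theorem 4.3

The case $\gamma=0$ holds by definition. Fix $0<\gamma<1$ and $k\ge1$, and put
$$\theta=1-q^2,\qquad\delta=\begin{cases}q(1-q)/(1+q),&q\ge1/3,\\ 1/6,&q<1/3.\end{cases}$$
Write $P_j=\mathbb P(N\ge j)$ and $\rho_j=\min\{P_j,1-P_j\}$, and define
$$\Delta=\min_l\mathbb E|N-l|=\sum_j\rho_j,\qquad F=\mathbb EM+\Delta,$$
$$W=\Delta-\mathbb ED_u(N)=\sum_j\{\rho_j^2-(u_j-P_j)^2\}.$$
The ratio in (5) is $F/(F-W)$. Both upper bounds in the theorem therefore follow from
$$W\le\delta F. \tag{S.12}$$

### Reduction to a tie at the median

As a function of one success probability, $W-\delta F$ is piecewise affine, with breakpoints only where some $P_j=1/2$. We can move each probability in turn to an endpoint or a breakpoint without decreasing this function, stopping if we reach a breakpoint. If every probability reaches an endpoint, then $N$ is constant and $W\le0$.

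We may thus assume that $P_c=1/2$ for some $1\le c\le s$. We may also delete trials with success probability zero, since this preserves $W$ and lowers $F$. Put
$$h=s-c+1,\qquad A=\sum_{j<c}\rho_j,\qquad\nu=\mathbb EN-\Delta .$$
Direct substitution gives $F=h+2A$ and $s=\nu+F$.

We use three classical facts about sums of independent Bernoulli variables, reviewed by Tang and Tang (2019). If $(\lambda_i)$ is the mass function, the Newton inequalities show that $(i+1)\lambda_{i+1}/\lambda_i$ is nonincreasing on its support, so the distribution is unimodal. Every mode is the floor or the ceiling of the mean (Darroch, 1964). The same is true of every integer median (Jogdeo and Samuels, 1968).

**Lemma S.3.** *If $P_c=1/2$, then*
$$\nu\ge\frac{c-1}2,\qquad F\ge2\Delta+\frac{h-1}2,\qquad\operatorname{Var}N\ge\frac43\Delta^2-\frac1{12},\qquad\sum_j\rho_j^2\le\frac1{12}+\frac\Delta3 .$$

*Proof.* Both $c-1$ and $c$ are medians, so every mode is one of them. Given $N\ge c$, the variable $N-c$ is therefore uniform on $\{0,\dots,r_+-1\}$ for a random integer $1\le r_+\le h$. Given $N<c$, the variable $c-1-N$ is likewise uniform on $\{0,\dots,r_--1\}$ for a random integer $1\le r_-\le c$. Writing $\bar r_\pm=\mathbb Er_\pm$, we have
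$$\Delta=\frac{\bar r_++\bar r_-}4,\qquad\mathbb EN=c-\frac12+\frac{\bar r_+-\bar r_-}4 .$$
These identities give the first two claims. Next,
$$\operatorname{Var}N=\frac{\mathbb Er_+^2+\mathbb Er_-^2}6-\frac1{12}-\frac{(\bar r_+-\bar r_-)^2}{16}\ge\frac{(\bar r_++\bar r_-)^2-1}{12},$$
which is the third.

Finally, $\rho_{c\pm i}=\frac12\mathbb E(1-i/r_\pm)_+$, and $\sum_{i\ge1}(1-i/r)_+^2\le\frac23\sum_{i\ge1}(1-i/r)_+$ for every integer $r\ge1$. The Jensen inequality gives $\sum_{j\ne c}\rho_j^2\le(\Delta-1/2)/3$, which proves the fourth. ∎

### One trial

If $s=1$, then $F=1$ and, by (3),
$$W=u_1-\sum_ju_j^2\le u_1-u_1^2/\theta .$$
For $k\ge2$ this is nonpositive, because $u_1\ge\theta$. For $k=1$ we have $u_j=\gamma q^{j-1}$ and $W=q(1-q)/(1+q)\le\delta$. The ratio in (5) is then $(1+q)/(1+q^2)$, which is the right side of (6). This proves the lower bound in the theorem. From now on, assume $s\ge2$.

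### The case $q\le3/5$

Here $\delta\ge3/20$, and $\delta\ge1/6$ when $q\le1/2$. Let $\lambda_i=\mathbb P(M=i)$ and $r=\lambda_1/\lambda_0$. The Newton inequalities give $\lambda_i\le\lambda_0r^i/i!$, so $\lambda_0e^r\ge1$.

**Suppose $h\ge3$.** Lemma S.3 gives $W\le1/12+\Delta/3$. If $\Delta\le2$, this is at most $\frac3{20}(2\Delta+1)\le\delta F$. If $\Delta>2$, then $F\ge\Delta+\operatorname{Var}N\ge\Delta+\Delta^2\ge3\Delta$, which also gives (S.12).

**Suppose $h=2$.** Then $\lambda_0+\lambda_1=1/2$, so $e^r\ge2(1+r)$ and $r>3/2$. Hence $\lambda_0<1/5$ and $\lambda_1>3/10$. If $\lambda_2<1/5$, then $\lambda_{i+1}/\lambda_i<4/9$ for $i\ge2$. This would give $\mathbb P(M\ge2)<9/25$, whereas this probability is $1/2$. Thus $\lambda_2\ge1/5$, and $\rho_j\le3/10\le2\delta$ for $j<c$. Therefore
$$W\le\sum_j\rho_j^2\le\frac14+\frac1{25}+2\delta A\le\delta F.$$

**Suppose $h=1$.** Then $c=s\ge2$, $\lambda_0=1/2$, and $r\ge\log2$. For $j<c$ we have $\rho_j\le(1-\log2)/2<1/6$. Writing $v=u_c$,
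$$W-\delta F=v(1-v)-\sum_{j>c}u_j^2-\delta+\sum_{j<c}\big\{2\rho_j(1-u_j-\delta)-(1-u_j)^2\big\}.$$
Each term in braces is at most $\rho_j^2-2\delta\rho_j\le0$.

If $c\le k$, then (3) and (4) give $u_{c+1}\ge\max\{qv,\theta(1-v)\}$, and so
$$\sum_{j>c}u_j^2\ge\max\{qv(1-v),\ \theta(1-v)^2\}.$$
For $q\ge1/3$, the first bound gives $W-\delta F\le(1-q)/4-\delta\le0$. For $q<1/3$, the second gives $W-\delta F\le1/(4+4\theta)-1/6<0$.

If $c>k$, then $1-u_{c-1}\ge v$ by (4). We may assume $v>\max\{\delta,1/6\}$, since otherwise $v(1-v)\le\delta$. The term in braces at $j=c-1$ is then at most $(v-\delta)/3-v^2$. Using (3),
$$W-\delta F\le\frac43v-\Big(1+\frac1\theta\Big)v^2-\frac43\delta\le\frac49\Big(\frac\theta{1+\theta}-3\delta\Big).$$
For $q\le1/2$ we have $\theta/(1+\theta)\le1/2\le3\delta$. For $1/2\le q\le3/5$ we have $\theta/(1+\theta)\le3/7<3\delta$. This proves (S.12) for $q\le3/5$.

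### The case $q\ge3/5$

In this range,
$$\delta\le\frac3{20},\qquad\frac\delta\theta=\frac q{(1+q)^2}\ge\frac{15}{64},\qquad\alpha<0.511,\qquad\frac1\alpha\ge\frac1{2\delta}-1.376. \tag{S.13}$$
For the last inequality, the function
$$\frac1{2\delta}-\frac1\alpha=\frac{e^\alpha}2+\Big(\frac1{1-e^{-\alpha}}-\frac1\alpha\Big)$$
increases with $\alpha$, so it suffices to evaluate it at $q=3/5$. We divide the proof according to the value of $u_1$.

**Suppose $u_1\le2/5$.** By monotonicity and (3), $\mathbb ED_u(N)\ge(1-2u_1)\mathbb EN+u_1^2/\theta$. By (S.13), $u_1^2/\theta+\delta F\ge u_1\sqrt{15F}/4$. Since $1-2u_1\ge u_1/2$,
$$\delta F-W\ge\frac{u_1}2\Big(\nu+\frac{\sqrt{15F}}2-4\Delta\Big).$$
We have $F\ge1$. As $s\ge2$, either $\nu\ge1/2$ or $F\ge2$, so $\nu^2+3F/4\ge1$. Lemma S.3 and $\operatorname{Var}N\le s/4$ now give
$$16\Delta^2\le3s+1=3\nu+3F+1\le\Big(\nu+\frac{\sqrt{15F}}2\Big)^2,$$
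which proves (S.12).

**A sufficient condition for the remaining values of $u_1$.** Take $\tau=0$ if $u_1\ge3/4$ and $\tau=1/4$ otherwise. Define
$$\psi(v)=\min\Big\{v^2,\ \frac1{12},\ (1-v)^2-\tau^2\Big\},\qquad\Sigma=\sum_j\psi(u_j).$$
For $P,v\in[0,1]$,
$$P(1-v)^2+(1-P)v^2\ge\psi(v)+\tau^2P+\Big(\frac13-\tau^2\Big)\min\{P,1-P\},$$
as one checks at $P=0,1/2,1$. Summing over ranks gives
$$\delta F-W\ge\Sigma+\tau^2\mathbb EN+\delta\,\mathbb EM-\Big(\frac23+\tau^2-\delta\Big)\Delta.$$
For each success probability $\xi$, the Cauchy–Schwarz inequality gives $\tau^2\xi+\delta(1-\xi)\ge(\tau+\sqrt\delta)^2\xi(1-\xi)$. Hence $\tau^2\mathbb EN+\delta\,\mathbb EM\ge\kappa\operatorname{Var}N$, where $\kappa=\delta$ if $\tau=0$ and $\kappa=\sqrt\delta$ if $\tau=1/4$. Applying Lemma S.3 and minimizing over $\Delta$, we see that (S.12) follows from
$$\Sigma\ge\frac{3(2/3+\tau^2-\delta)^2}{16\kappa}+\frac\kappa{12}. \tag{S.14}$$

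To bound $\Sigma$, view $\psi$ as a function of $\operatorname{logit}v$ for $v\le u_1$. It is nonnegative and unimodal. It is convex apart from at most two kinks, at $v_0=1/\sqrt{12}$ and $v_1=1-\sqrt{\tau^2+1/12}$, where its slope drops by a total of at most
$$T=2v_0^2(1-v_0)+2v_1(1-v_1)^2 .$$
Let $\psi_j$ be its value at $\operatorname{logit}u_1-j\alpha$. By (1) and unimodality,
$$\Sigma\ge\sum_{j\ge1}\min\{\psi_{j-1},\psi_j\}\ge\sum_{j\ge0}\psi_j-\frac1{12}.$$
The trapezoidal rule with mesh $\alpha$ underestimates the integral of such a function by at most $\alpha^2T/8$. Therefore
$$\Sigma\ge\frac1\alpha\int_0^{u_1}\frac{\psi(v)}{v(1-v)}\,dv+\frac{\psi(u_1)}2-\frac1{12}-\frac{\alpha T}8. \tag{S.15}$$
Below, write $\ell(v)=-\log(1-v)-v$.

**Suppose $u_1\ge3/4$.** Here $T<0.238$. Since $\alpha<1$, the right side of (S.15) increases with $u_1$ on $[3/4,1)$. At $u_1=3/4$ the integral is
$$2\ell(v_0)-\ell(1/4)-\tfrac16\operatorname{logit}v_0>0.216 .$$
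Using (S.13),
$$\Sigma\ge\frac{0.216}\alpha-0.068\ge\frac{0.108}\delta-0.366\ge\frac1{12\delta}-0.209\ge\frac1{12\delta}-\frac14+\frac{13\delta}{48}.$$
The last expression is the right side of (S.14).

**Suppose $2/5<u_1<3/4$.** Here $v_1=1-\sqrt{7/48}\approx0.618$. We first show that
$$\Sigma\ge\frac1{12}+\frac5{256\,\delta}. \tag{S.16}$$
If $u_1\ge v_1$, then $T<0.3$, and the integral in (S.15) is at least
$$\ell(v_0)+\tfrac1{12}(\operatorname{logit}v_1-\operatorname{logit}v_0)>0.167 .$$
Thus $\Sigma\ge0.167/\alpha-0.103\ge0.0835/\delta-0.333$, which implies (S.16) for $\delta\le3/20$.

If $u_1<v_1$, note that $k\ge2$, because $u_1>2/5\ge\gamma$. Hence $q^2\ge1-u_1$, and (3) gives $u_2^2\ge u_1^2(1-u_1)\ge0.096>1/12$. It follows that $\psi(u_1)=1/12$ and $\psi(u_{2+i})\ge q^{2i}/12$ for $i\ge0$. Therefore $\Sigma\ge(1+1/\theta)/12$, and (S.13) gives (S.16).

It remains to deduce (S.14) from (S.16), with $\kappa=\sqrt\delta$. Multiply both right sides by $\kappa$. Since $\kappa^2\le3/20$ and $\kappa^2\ge0.6\kappa-0.09$,
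$$\frac3{16}\Big(\frac{35}{48}-\kappa^2\Big)^2+\frac{\kappa^2}{12}\le0.1-0.16\kappa^2\le0.1144-0.096\kappa\le\frac\kappa{12}+\frac5{256\kappa}.$$
The last inequality holds because $0.179\kappa+0.0195/\kappa\ge2\sqrt{0.179\cdot0.0195}>0.118$. This proves (S.14), so (S.12) holds in all cases. ∎

*Remark (Failure of (6) near $\gamma=1$).* Take $k=2$ and success probabilities $(1,2^{-1/2},2^{-1/2})$. Then $c=3$, $h=1$, and $A=(1-2^{-1/2})^2$. As $q\to0$, the recurrences give $u_1=1-q^2$, $u_2=1-q+O(q^3)$, $u_3=q+O(q^3)$, and $u_j\le q^{j-2}$ for $j\ge4$. Thus $F=1+2A$ and $W=(1+2A)q-2q^2+O(q^3)$, so
$$W-\frac{q(1-q)}{1+q}F=4Aq^2+O(q^3)>0$$
for all sufficiently small $q$.
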